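# Beyond Individual Rationality: The Long-Run Outcomes of Case-Based Reasoning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies finite games whose players choose the action that paid most when it was last used, and occasionally tremble. Izquierdo and Gotts (2006) proved that the stochastically stable outcomes of this process are individually rational. We obtain a strictly stronger necessary condition, valid for any number of players and checkable in polynomial time. We also settle the question they left open: a protected strict Nash equilibrium is the only stochastically stable outcome of any two-player game that has one, but it need not be stable with three or more players. For two-player games in which some player can receive exactly her maximin payoff from only one action, we give a necessary and sufficient condition for stability. Deciding stability in this class is PSPACE-complete, even for strict Nash equilibria of symmetric games without payoff ties.

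## 1 Introduction

People who interact repeatedly often know little about the game they are playing. They may be unable to list the options of the other participants, let alone anticipate their reasoning, but they can remember how their own decisions turned out. Learning game theory asks which outcomes emerge when behaviour rests on such experience alone. A standard way of answering is to let the players make rare mistakes, or trembles, and to look for the outcomes whose long-run frequency stays positive as mistakes become rarer. These outcomes are called *stochastically stable* (Young 1993).

Izquierdo and Gotts (2006) carried out this analysis for a simple form of case-based reasoning, in which each action is judged by the last payoff it produced. Their main result is that stochastically stable outcomes are *individually rational*: nobody receives less than she can guarantee herself. They noted that this condition is not sufficient. They also reported that, in games with two players and two actions each, a strict Nash equilibrium is the only stable outcome if it is *protected*, *i.e.* if no unilateral deviation harms another player. They left open whether this holds in larger games.

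The present paper strengthens their result and answers their question. In particular, we show the following.

- In every finite game, a stable outcome cannot be *blocked* by any set of actions, and it uses only actions in the smallest *closed* set (Proposition 1). Individual rationality is the first requirement restricted to sets with one element.
- The statement about protected strict equilibria holds in all finite two-player games (Corollary 1), and fails for every larger number of players (Proposition 2).
- Suppose there are two players, and one of them can receive exactly her maximin payoff from only one action. Then the stable outcomes are precisely those on which play can settle after isolated trembles from one explicit starting point (Proposition 3).
- In the same class of games, deciding whether an outcome is stable is PSPACE-complete (Proposition 4). So no polynomial-time test can be exact unless P = PSPACE.

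## 2 Case-based reasoning and related rules

A case-based reasoner decides by recalling particular experiences. Izquierdo et al. (2004) studied such reasoners in social dilemmas and found that they can lock in to many different patterns of play. Izquierdo and Gotts (2006) added trembles in order to select among these patterns, taking the notion of protection from Bendor et al. (2001).

Similar rules have been studied under other names. Sarin and Vahid (1999) showed that a decision maker who always takes the action with the best payoff assessment is drawn to maximin choices. Huck and Sarin (2004) proved that players with limited memory converge, in generic games, to what they call a limited memory equilibrium.

The rule studied here is also Q-learning with learning rate one and no discounting. Waltman and Kaymak (2007) analysed its long-run behaviour in the Prisoner's Dilemma, and Dolgopolov (2024) allowed other learning rates. Xu and Zhao (2026) proved that the Nash equilibrium is the only stable outcome in a class of symmetric two-player games modelled on Bertrand competition. Their learning rules are more general than ours, while their games are special: each has a protected strict equilibrium. For the present rule, Corollary 1 shows that this property alone is enough.

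We borrow two methods. The first is to connect the resting states of a process by chains of single trembles, as in Nöldeke and Samuelson (1993), Ellison (2000) and Xu and Zhao (2026). The second is to simulate a space-bounded machine by game dynamics. Fabrikant and Papadimitriou (2008) and Mirrokni and Skopalik (2009) did so for best-reply dynamics in succinctly described games with many players. Our games have two players and an explicit payoff matrix, so the computation has to be stored in the players' memories.

## 3 The model

There are $n\ge2$ players with finite action sets $A_i$. Actions of different players are regarded as distinct. An *outcome* $a=(a_1,\dots,a_n)$ gives player $i$ the payoff $u_i(a)$. Her *maximin payoff* is
$$v_i=\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i}),$$
and an action attaining the maximum is a *maximin action*. An outcome $a$ is individually rational if $u_i(a)\ge v_i$ for all $i$.

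Each player remembers the last payoff obtained with each of her actions. The actions for which this payoff is highest are *greedy*. In each time-step, independently of the others, player $i$ trembles with probability $\varepsilon\lambda_i$, where $\lambda_i>0$. She then draws her action from a fixed distribution $q_i$ with full support. Otherwise she picks a greedy action uniformly at random.

This is the process on which Izquierdo and Gotts (2006) prove their result. Their full model has two further ingredients. Aspiration thresholds cease to matter once all actions have been tried. Players may also keep separate memories for each *situation*, defined by the last $m$ outcomes. If $m$ is common to all players, each situation occurs infinitely often and runs its own copy of the process above, so long-run frequencies are unchanged and our results apply. We make no claim for unequal values of $m$.

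The last payoff of a maximin action is always at least $v_i$. An action whose last payoff is below $v_i$ is therefore not greedy, and the exact value of that payoff is immaterial. We call such an action *dead*, and all other actions *live*. A dead action can be revived only by a tremble of its owner. The *record* of a live action is its last payoff, and the record of a dead action is $v_i-1$. A *state* $x$ assigns to each action $a_i$ a record $x(a_i)$ that this action can produce.

Playing outcome $a$ in state $x$ is a *move*, and it leads to a state denoted $x\cdot a$. The *cost* of the move is the number of players whose action is not greedy. If the cost is zero, the move is *free* and the outcome is *greedy at* $x$. The probability of a move of cost $r$ is a polynomial in $\varepsilon$ of exact order $\varepsilon^r$.

Let $P^\varepsilon$ be the resulting Markov chain. A sequence of outcomes that uses every action ends in the same state wherever it starts. Hence, for small $\varepsilon>0$, the chain has a single recurrent class and a unique stationary distribution $\mu^\varepsilon$. This distribution is a bounded rational function of $\varepsilon$. It therefore converges to a stationary distribution $\mu^0$ of $P^0$, and $\mu^\varepsilon(x)=O(\varepsilon)$ whenever $\mu^0(x)=0$.

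A state is *settled* if it is recurrent for $P^0$, and *stable* if $\mu^0(x)>0$. From any state, some sequence of free moves leads to a settled state. The stable states form a non-empty union of recurrent classes of $P^0$. An outcome is stochastically stable exactly when it is greedy at some stable state.

Finally, the *flow* of a move from $x$ is its probability multiplied by $\mu^\varepsilon(x)$. By stationarity, the total flow into any set of states equals the total flow out of it.

## 4 Results and Discussion

### 4.1 Dynamics between trembles

We begin with two tools. The first, which is close to the convergence result of Huck and Sarin (2004), says that in a settled state no player is driven away from an action by using it.

**Lemma 1.** If $x$ is settled and $a$ is greedy at $x$, then $a$ is greedy at $x\cdot a$.

*Proof.* Let $\Phi_i(x)$ be the sum of player $i$'s records minus the largest of them. For any free move from $x$ to $y=x\cdot a$,
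$$\Phi_i(y)-\Phi_i(x)=y(a_i)-\max_{b\in A_i}y(b)\le0 .$$
If $x$ is settled, free moves lead from $y$ back to $x$, so equality holds for every $i$. ∎

When trembles are rare, they typically occur one at a time and play settles in between. Accordingly, a move is *admissible* if it is free, or if it has cost one and starts from a settled state. An *admissible path* is a finite, possibly empty, sequence of consecutive admissible moves. The second tool is a version of the argument of Nöldeke and Samuelson (1993).

**Lemma 2.** Suppose that an admissible path leads from a stable state $x$ to a state $y$. Then (i) every settled state on the path is stable, and (ii) an admissible path leads from $y$ to $x$.

*Proof.* Write $\Omega(\varepsilon)$ for a quantity bounded below by a positive multiple of $\varepsilon$ when $\varepsilon$ is small. Call a state *heavy* if it is stable, or if it is unsettled and has stationary probability $\Omega(\varepsilon)$. An admissible move from a heavy state $z$ has flow $\Omega(\varepsilon)$. We claim that its end point $z'$ is heavy.

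If $z'$ is unsettled, this follows because $\mu^\varepsilon(z')$ is at least that flow. Otherwise, let $R$ be the recurrent class of $P^0$ containing $z'$. If $z\in R$, then $z$ is stable, and so is all of $R$. If $z\notin R$, the flow into $R$ is $\Omega(\varepsilon)$, while the flow out is $O(\varepsilon)\mu^\varepsilon(R)$. Thus $\mu^0(R)>0$, and $z'$ is again stable. By induction every state on the path is heavy, which proves (i).

Let $Y$ be the set of states reachable from $y$ by admissible paths. A move that leaves $Y$ either costs at least two, or costs one and starts from an unsettled state. The flow out of $Y$ is therefore $O(\varepsilon^2)$. If $x$ were outside $Y$, some move of the given path would enter $Y$ with flow $\Omega(\varepsilon)$, a contradiction. ∎

### 4.2 Long-run behaviour in general games

Individual rationality compares an outcome with what a single action can guarantee. Several actions, possibly of different players, may guarantee something jointly that none of them guarantees alone.

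A non-empty set $B$ of actions **blocks** the outcome $a^*$ if, in every outcome $a$ that uses an action of $B$, some player $i$ with $a_i\in B$ obtains $u_i(a)>u_i(a^*)$. This player may vary with $a$. An outcome is individually rational exactly when no one-element set blocks it.

A non-empty set $K$ of actions is **closed** if, in every outcome that uses an action of $K$, every player $i$ whose action is outside $K$ obtains less than $v_i$.

A closed set that contains an action of one player contains all the maximin actions of the others. Hence it contains all maximin actions. There is thus a smallest closed set $K^*$, which can be built in polynomial time. Start with the maximin actions, and add $a_i$ whenever $u_i(a)\ge v_i$ for some outcome $a$ in which another player's action has already been included.

**Proposition 1.** Let $a^*$ be a stochastically stable outcome of any finite game with $n\ge2$ players. Then

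(a) no set of actions blocks $a^*$, and

(b) every action used in $a^*$ belongs to $K^*$.

*Proof.* Let $x$ be a stable state at which $a^*$ is greedy.

(a) Put $y=x\cdot a^*$. By Lemma 1, $a^*$ is greedy at $y$. So each $a_i^*$ is live at $y$, we have $u_i(a^*)\ge v_i$, and no record of player $i$ at $y$ exceeds $u_i(a^*)$.

The state $y$ lies in the recurrent class of $P^\varepsilon$, so it can be reached from every state. In particular, it is the end point of a finite history in which every action is used. Suppose that $B$ blocks $a^*$, and let $a$ be the last outcome in this history that uses an action of $B$. Some player $i$ has $a_i\in B$ and $u_i(a)>u_i(a^*)\ge v_i$. Since $a_i$ is not used again, $y(a_i)=u_i(a)>u_i(a^*)$, a contradiction.

(b) Let $N(z)$ be the number of live actions outside $K^*$ in state $z$. Free moves never increase $N$.

Suppose that $z$ is settled and $N(z)>0$, and take an outcome that is greedy at $z$. If it includes an action outside $K^*$, replace some other player's action by a maximin action. If it does not, let the owner of a live action outside $K^*$ play that action instead. In both cases the move is admissible, and its outcome uses both an action of $K^*$ and a live action outside $K^*$. Since $K^*$ is closed, every outside action used is dead afterwards, so $N$ falls. Alternating such moves with free moves gives an admissible path from $x$ to a state with $N=0$.

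Now consider an admissible move from any state with $N=0$. At least one player uses a greedy action, which is live and hence in $K^*$. Any outside action used therefore stays dead, and $N$ remains zero. By Lemma 2(ii), $N(x)=0$. The actions of $a^*$ are live at $x$, so they belong to $K^*$. ∎

Condition (a) can also be checked in polynomial time. Start with the set $B$ of all actions. While some outcome uses $B$ and gives each of its $B$-users $i$ at most $u_i(a^*)$, delete that outcome's actions from $B$. No member of a blocking set is ever deleted, and a non-empty final set is blocking. So $a^*$ is unblocked exactly when the procedure empties $B$.

Each part of Proposition 1 excludes individually rational outcomes that the other part allows.

- In Fig. 1 both maximin payoffs are 1 and $K^*$ contains every action. The outcome (S, S) is individually rational, but the four actions labelled H or T block it.
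- In the Prisoner's Dilemma mutual cooperation is unblocked, but $K^*$ contains only the two defections.

| | S | H | T |
|---|---|---|---|
| **S** | 1, 1 | 1, 2 | 1, 2 |
| **H** | 2, 1 | 2, 0 | 0, 2 |
| **T** | 2, 1 | 0, 2 | 2, 0 |

**Fig. 1.** A game with an individually rational outcome that is blocked

### 4.3 Protected strict Nash equilibria

We can now answer the question of Izquierdo and Gotts (2006). With two players the answer is positive, whatever the number of actions and whether or not payoffs are tied.

**Corollary 1.** If a finite two-player game has a protected strict Nash equilibrium $a^*$, then $a^*$ is its only stochastically stable outcome.

*Proof.* By protection, $a_i^*$ guarantees $u_i(a^*)$, so $u_i(a^*)\le v_i$. By strictness, every other action of player $i$ pays less than $u_i(a^*)$ against the opponent's equilibrium action. Hence $\{a_1^*,a_2^*\}$ is closed, and Proposition 1(b) excludes every other outcome. ∎

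With more players, protection against one deviator says nothing about what two deviators can do, and the answer is negative.

| Number of other players choosing E | 0 | 1 | 2 |
|---|---|---|---|
| Payoff of E | 0 | 3 | 2 |
| Payoff of F | 5 | 4 | 1 |

**Fig. 2.** A symmetric three-player game

**Proposition 2.** For every $n\ge3$ there is an $n$-player game with two actions per player that has exactly one protected strict Nash equilibrium, and this equilibrium is not stochastically stable.

*Proof.* Consider Fig. 2. At (E, E, E) a deviator falls from 2 to 1 and the others rise to 3, so this is a protected strict equilibrium. The equilibrium (F, F, F) is not protected, since a deviation lowers the others' payoffs from 5 to 4. In all remaining outcomes the player in the minority gains by switching.

The maximin payoff is 1. Let $M(x)$ count the players whose record for F is 1. Every other player has F as her only greedy action. The count can rise only when exactly two players choose E, and then by at most one.

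Leaving $\{M=0\}$ thus costs two, so the flow into this set is $O(\varepsilon^2)$. From a state with $M=1$, at most two free moves lead to $\{M=0\}$. Indeed, either (F, F, F) is greedy, or a single player chooses E, which dies, and (F, F, F) follows. Therefore $\mu^\varepsilon(M=1)=O(\varepsilon^2)$.

A move into $\{M\ge2\}$ must start from $\{M=1\}$ and cost at least one. So the flow into $\{M\ge2\}$ is $O(\varepsilon^3)$. Every state in this set has an exit of cost at most two, in which two players choose F and the third acts greedily. Hence $\mu^\varepsilon(M\ge2)=O(\varepsilon)$. All stable states have $M=0$, and (F, F, F) is the only stochastically stable outcome.

For $n>3$, add players who affect nobody else and whose two actions always pay 1 and 0. There is still exactly one protected strict equilibrium, and the first three players behave as before. ∎

### 4.4 Long-run behaviour in two-player games

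Proposition 1 only excludes outcomes. To prove that outcomes are stable we need one state that is known to be stable, and with two players such a state can be read from the payoff matrix.

Call a two-player game *regular* if at least one player, labelled player 1, has only one action $s$ that can yield exactly $v_1$. Then $s$ is her only maximin action. Any game in which one player has no payoff ties is regular.

Fix a best reply $b^*$ to $s$, and define the state $x^*$ as follows. All actions of player 1 other than $s$ are dead, and $s$ has record $u_1(s,b^*)$. Each action $b$ of player 2 has the record produced by the outcome $(s,b)$.

**Proposition 3.** In a regular two-player game, the stable states are exactly the settled states reachable from $x^*$ by admissible paths. An outcome is stochastically stable if and only if it is greedy at one of these states. In particular, $(s,b)$ is stochastically stable for every best reply $b$ to $s$.

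*Proof.* A best reply to $s$ pays at least $v_2$, so the greedy outcomes at $x^*$ are the pairs $(s,b)$ with $b$ a best reply. Playing them changes only the record of $s$, which $(s,b^*)$ restores. Thus $x^*$ is settled. We show in two stages that an admissible path leads to $x^*$ from any settled state.

In the first stage player 1 always acts greedily, so none of her actions is revived. Suppose that, at a settled state, she has a live action other than $s$. There are two cases.

1. Some action $a_1\ne s$ is greedy. Since it is not a maximin action, $u_1(a_1,b)<v_1$ for some $b$. The outcome $(a_1,b)$ costs at most one and kills $a_1$. Continue with free moves to a settled state.
2. Only $s$ is greedy. Play an outcome $(s,b)$ with $u_1(s,b)=v_1$, at cost at most one, and continue with free moves to a settled state. By regularity, every other live action of player 1 has a record strictly above $v_1$. As long as one of them is live, $s$ is not greedy and its record stays at $v_1$. So either one of them dies on the way, or we arrive at case 1.

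Repeating these steps leads to a settled state in which $s$ is player 1's only live action.

In the second stage, take the actions $b$ of player 2 in turn. For each, play $(s,b)$ and continue with free moves to a settled state. Player 1 chooses $s$ throughout, so at the end player 2 has the records prescribed by $x^*$. The free move $(s,b^*)$ then leads to $x^*$.

Apply this construction to any stable state $x$. By Lemma 2(i), $x^*$ is stable, and hence so is every settled state reachable from $x^*$ by an admissible path. By Lemma 2(ii), $x$ is one of these states. ∎

Proposition 3 has several consequences for regular games.

- The stable set can be found without considering simultaneous trembles, and without comparing the spanning trees used in the general method of Young (1993).
- Each player who has no payoff ties uses her maximin action, against a best reply, in some stable outcome. For instance, both pure equilibria of Chicken are stable.
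- If neither player has ties, there are at least two stable outcomes unless the two maximin actions form a Nash equilibrium.

### 4.5 The difficulty of long-run prediction

Proposition 1 is easy to check, whereas Proposition 3 involves a search among exponentially many states. One might hope for a criterion that is both easy and exact. The next result shows that none exists unless P = PSPACE.

**Proposition 4.** Given the rational payoff matrices of a regular two-player game and an outcome, it is PSPACE-complete to decide whether the outcome is stochastically stable. This remains true when the game is symmetric, neither player has payoff ties, and the outcome is a strict Nash equilibrium.

*Proof.* States have descriptions of polynomial length. Since nondeterministic polynomial space equals PSPACE (Savitch 1970), reachability by free moves can be decided in polynomial space. A state is settled if and only if free moves lead back to it from every state to which they lead from it, so this too can be decided in polynomial space. The same then holds for reachability by admissible paths, and Proposition 3 gives membership in PSPACE.

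For hardness we build a game in which the two players pass the tape of a machine back and forth. We show that isolated trembles can carry out the computation, and that they cannot falsify it.

*The machine.* A sweeping machine has cells $1,\dots,L$ with $L\ge2$, finite sets of control states and symbols, and a given initial control state and tape. Cells 1 and $L$ always hold the symbol #. A *step* is a triple $k=(p,\gamma,\sigma)$ of a cell, a control state and a symbol, with $\sigma=\#$ if $p\in\{1,L\}$. A table assigns to each step a pair $\delta(k)=(\gamma',\sigma')$, with $\sigma'=\#$ if $p\in\{1,L\}$. The machine writes $\sigma'$ in cell $p$ and moves to the next cell with control $\gamma'$. It starts at cell 1 and returns there after cell $L$. For $t\ge1$, let
$$k(t,p)=(p,\gamma(t,p),\sigma(t,p))$$
be the step executed at cell $p$ in sweep $t$.

It is PSPACE-hard to decide whether a given step $k^*$ at cell 1 is ever executed. Indeed, acceptance by a deterministic linear bounded automaton is PSPACE-complete (Garey and Johnson 1979). Put the automaton's tape in cells $2,\dots,L-1$, and keep its state and head position in the control. Perform its next transition whenever the sweep is at its head position. On acceptance, switch permanently to a control state $\gamma^*$, and take $k^*=(1,\gamma^*,\#)$. The table has polynomial size.

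*The game.* Each player has the actions $s$, $c_0$ and $e_0$, and three actions $c_k,d_k,e_k$ for each step $k$. The $c$-actions will carry the control, the $d$-actions will store the data, and the $e$-actions will be spent on editing. Give the actions other than $s$ distinct positive integer *ranks*, in the following order from highest to lowest:

1. the action $c_0$;
2. the actions $c_k$, from cell $L$ down to cell 1;
3. the actions $d_k$ and $e_k$, from cell 1 up to cell $L$, with each $e_k$ above $d_k$;
4. the action $e_0$.

The action $s$ has rank 0 and always pays 0. Any other action pays its rank if the opponent's action *supports* it, as specified in Fig. 3, and pays $-1$ otherwise.

| Opponent's action | Actions it supports |
|---|---|
| $s$ | $c_0$ |
| $c_0$ | $e_0$ and $c_{k(1,1)}$ |
| $e_0$ | $c_0$ and all $d_{(j,\cdot,\sigma(1,j))}$ for $1\le j\le L$ |
| $c_k$ | $d_k$ and $e_k$; if $p=L$, also $c_{(1,\gamma',\#)}$ |
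| $d_k$ | $c_k$; if $p<L$, also all $c_{(p+1,\gamma',\cdot)}$ |
| $e_k$ | $c_k$ and all $d_{(p,\cdot,\sigma')}$ |

**Fig. 3.** The support relation. Here $k=(p,\gamma,\sigma)$ and $\delta(k)=(\gamma',\sigma')$, and a dot ranges over all values that give a step

The game is symmetric and can be built in polynomial time. No action supports itself, so the maximin payoff is 0, and only $s$ yields it. The game is therefore regular. Since $k^*$ is at cell $1\ne L$, the outcome $(c_{k^*},e_{k^*})$ is a strict Nash equilibrium. We show that it is stochastically stable if and only if $k^*$ is executed.

The record of a live action is its rank, so each player's only greedy action is her live action of highest rank. A free move can change the state only by killing actions. Hence a state is settled exactly when its greedy outcome kills nothing. By Fig. 3, this means that the greedy pair is, in some order, one of
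$$(s,s),\quad(c_0,s),\quad(c_0,e_0),\quad(c_k,d_k),\quad(c_k,e_k).\tag{1}$$
From now on we omit $s$ when listing live actions. At $x^*$ the only live action is player 2's $c_0$.

*Every executed step is reached.* Consider a settled state with greedy pair $(c_k,d_k)$, or with pair $(c_0,s)$, in which case put $k=0$. Call the player using $c_k$ the *leader* and the other the *follower*.

An *edit* consists of two admissible moves. First the follower trembles to $e_k$, which gives a settled state with greedy pair $(c_k,e_k)$. Then the leader trembles to a chosen action $b\ne s$ ranked below $c_k$. This kills $e_k$, because only $c_k$ supports it. The sole net effect is that the leader's action $b$ is now live if $e_k$ supports it, and dead otherwise.

Say that a state has *form* $(t,p)$ if the live actions are exactly the following:

- for the leader, $c_{k(t,p)}$ and the actions $d_{k(t+1,j)}$ with $j<p$;
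- for the follower, the actions $d_{k(t,j)}$ with $j\ge p$.

Such a state is settled, with greedy pair $(c_{k(t,p)},d_{k(t,p)})$.

From $x^*$, use $L$ edits to revive the leader's actions $d_{k(1,1)},\dots,d_{k(1,L)}$. Let the follower then tremble to $c_{k(1,1)}$. This action becomes live and $c_0$ dies. The roles are exchanged, and the state has form $(1,1)$.

From form $(t,p)$, first use an edit to revive the leader's $d_{k(t+1,p)}$. Then proceed as follows.

- If $p<L$, the leader trembles to $c_{k(t,p+1)}$. It becomes live and outranks $c_{k(t,p)}$, while the follower's $d_{k(t,p)}$ dies. The state is settled, with greedy pair $(c_{k(t,p+1)},d_{k(t,p+1)})$. An edit kills $c_{k(t,p)}$ and gives form $(t,p+1)$.
- If $p=L$, the follower trembles to $c_{k(t+1,1)}$. It becomes live and $c_{k(t,L)}$ dies. The state is settled, with the roles exchanged and greedy pair $(c_{k(t+1,1)},d_{k(t+1,1)})$. An edit kills the new leader's leftover $d_{k(t,L)}$ and gives form $(t+1,1)$.

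Thus a state of every form is reachable from $x^*$ by an admissible path. If $k^*=k(t,1)$, the first half of an edit from form $(t,1)$ gives a settled state with greedy pair $(c_{k^*},e_{k^*})$ in some order. That outcome is stochastically stable by Proposition 3. The same proposition shows that stability does not depend on $\lambda_i$ or $q_i$. We may therefore take these equal for the two players, and by symmetry the outcome is stable in both orders.

*No other step is reached.* Put $C_0=\{c_0\}$ and $D_0=\{e_0\}$. For $t\ge1$, define
$$C_t=\{c_k: k=(p,\gamma(t,p),\cdot),\ 1\le p\le L\},$$
$$D_t=\{e_0\}\cup\{d_k,e_k: k=(p,\cdot,\sigma(t,p)),\ 1\le p\le L\}.$$
A state has *type* $t$ if the live actions of one player, the leader, lie in $C_t\cup D_{t+1}$, and those of the other, the follower, lie in $D_t$. Killing actions preserves type, and $x^*$ has type 0. We claim that every settled state reachable from $x^*$ by an admissible path has a type.

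Let $z$ be settled and of type $t$. Free moves leave it unchanged. Make a move of cost one, followed by free moves up to a settled state $z'$. At most one action is revived on the way, namely the trembler's, and it must be supported by the opponent's greedy action at $z$.

If the greedy pair at $z$ is $(s,s)$, then nothing else is live and only $c_0$ can be revived. So $z'$ has type 0.

Otherwise the pair contains a $c$-action, which must be the leader's. If $t=0$, the pair is $(c_0,s)$ or $(c_0,e_0)$. If $t\ge1$, it is $(c_k,d_k)$ or $(c_k,e_k)$ for a step $k$ at some cell $p$. Membership of the first action in $C_t$ fixes the control state of $k$, and membership of the second in $D_t$ fixes its symbol. Hence
$$k=k(t,p).\tag{2}$$

By Fig. 3, any action the leader can revive lies in $C_t\cup D_{t+1}$. Any action the follower can revive lies in $D_t$, with one exception: if $t=0$ or $p=L$, she can revive $c_{k(t+1,1)}$. So $z'$ has type $t$ unless she revives this action and it is still live at $z'$.

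In that remaining case, her other live actions rank no higher than her greedy action at $z$. Each of them is therefore $e_0$, or a $d$- or $e$-action of cell $L$. All of these belong to $D_{t+2}$, because cell $L$ always holds #. So her live actions at $z'$ lie in $C_{t+1}\cup D_{t+2}$, and her greedy action is $c_{k(t+1,1)}$. By (1), her opponent's greedy action is a $d$- or $e$-action. The opponent thus has no live $c$-action, and the opponent's live actions lie in $D_{t+1}$. Hence $z'$ has type $t+1$, with the roles exchanged. This proves the claim.

If $(c_{k^*},e_{k^*})$ is stochastically stable, then by Proposition 3 and the claim it is greedy at a settled state that has a type. By (2), $k^*$ is executed.

*Removing ties.* Add distinct rationals in $[0,1)$, of polynomial length, to the entries of the common payoff matrix. The game stays symmetric, neither player has ties, and the equilibrium stays strict. After any history, each player's highest last payoff belongs to the same action as before. The process of outcomes is unchanged, and so is the set of stochastically stable outcomes. ∎

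## 5 Conclusions

Judging actions by their last payoff restricts long-run play more than individual rationality does. In every finite game, a stochastically stable outcome must withstand all blocking sets and lie within the smallest closed set of actions. Protection makes a strict equilibrium the only stable outcome when there are two players, and does not ensure its stability when there are more.

In regular two-player games the stable outcomes are exactly those generated by isolated trembles from a state in which one player uses her maximin action and the other best replies. Some stable outcomes can thus be found at a glance, although deciding whether an arbitrary outcome is stable is PSPACE-complete. This exact description does not cover games with more than two players, or two-player games in which both players can receive their maximin payoff from several actions. Whether the stable states of the latter games are always connected by admissible paths is a question we leave open.

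## References

Bendor J, Mookherjee D, Ray D (2001) Aspiration-based reinforcement learning in repeated interaction games: an overview. *International Game Theory Review* 3(2-3):159–174

Dolgopolov A (2024) Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior* 144:84–103

Ellison G (2000) Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67(1):17–45

Fabrikant A, Papadimitriou CH (2008) The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In: *Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms*, pp 844–853

Garey MR, Johnson DS (1979) *Computers and Intractability*. Freeman, San Francisco

Huck S, Sarin R (2004) Players with limited memory. *Contributions to Theoretical Economics* 4(1), Article 6

Izquierdo LR, Gotts NM (2006) The implications of case-based reasoning in strategic contexts. In: Mathieu P, Beaufils B, Brandouy O (eds) *Artificial Economics*. Springer, Berlin

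Izquierdo LR, Gotts NM, Polhill JG (2004) Case-based reasoning, social dilemmas, and a new equilibrium concept. *Journal of Artificial Societies and Social Simulation* 7(3)

Mirrokni VS, Skopalik A (2009) On the complexity of Nash dynamics and sink equilibria. arXiv:0902.0382

Nöldeke G, Samuelson L (1993) An evolutionary analysis of backward and forward induction. *Games and Economic Behavior* 5(3):425–454

Sarin R, Vahid F (1999) Payoff assessments without probabilities: a simple dynamic model of choice. *Games and Economic Behavior* 28(2):294–309

Savitch WJ (1970) Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192

Waltman L, Kaymak U (2007) A theoretical analysis of cooperative behavior in multi-agent Q-learning. In: *IEEE International Symposium on Approximate Dynamic Programming and Reinforcement Learning*, pp 84–91

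Xu Z, Zhao W (2026) Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147, version of August 2026

Young HP (1993) The evolution of conventions. *Econometrica* 61(1):57–84
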